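# Simpler Proofs for Submodular Secretary Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Naor and Schwartz studied the secretary problem with a normalized monotone submodular objective. For the case in which at most one secretary may be hired from each part of a partition, they proved that a natural greedy algorithm is $(1-\ln 2)/2\approx 0.153$-competitive. We give a short, self-contained proof of this theorem. It rests on one observation: the classical bound on the probability of seeing no record survives when the ranking of the secretaries changes with time, provided that the changes do not depend on their arrival times. The proof yields a ratio of $0.257$ for the unmodified algorithm, and $1/(e+1)\approx 0.269$ when the observation phase ends at time $1/e$ instead of $1/2$. We also give short proofs of their other two theorems, for a cardinality constraint and a knapsack constraint. Like theirs, our knapsack algorithm may use exponentially many value queries.

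## 1 Introduction

In the classical secretary problem (CS), candidates are interviewed in a uniformly random order and one of them may be hired. Each decision is made on the spot and is final. Call a candidate a *record* if she is better than all her predecessors. Hiring the first record after a $1/e$ fraction of the process secures the best candidate with probability at least $1/e$ [3, 12].

Feldman, Naor and Schwartz [4] considered variants in which a team is hired and is evaluated by a submodular function. In their partition matroid variant the secretaries are divided into parts, and each part may supply one team member. Their algorithm runs the classical rule in all parts at once, ranking secretaries by their marginal values to the current team. The difficulty is that a hire in one part reorders the other parts and lowers their values. In [4] this is handled by cutting time into small steps, taking a union bound over the steps, and comparing the output with a random subset of the optimum.

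We need none of these three devices. Revealing the arrivals of a part from last to first shows that the reordering costs nothing. A comparison of two distribution functions then shows that the expected gain from a part is at least a constant fraction of the expected marginal value that any of its members *still has at the end*. Summing over the parts proves the theorem.

Throughout, an algorithm is *$\alpha$-competitive* if, on every instance, the expected value of its output is at least $\alpha$ times the value of an optimal feasible set.

### 1.1 Our Results

All our results assume a normalized monotone submodular objective. Our main result concerns the *submodular partition matroid secretary* problem (SPMS), with capacity one in each part. We show that the algorithm of [4], with an observation phase ending at time $t\in[1/e,1)$, is $p/(1+p)$-competitive for $p=t\ln(1/t)$. Taking $t=1/2$ gives Theorem 3.1 of [4], for the same algorithm and with a larger constant.

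For the *submodular cardinality secretary* problem (SCS), we recover Theorem 4.1 of [4], with the same algorithm and the same ratio. This proof is a shortened version of theirs.

For the *submodular knapsack secretary* problem (SKS), we prove a ratio of $1/46$, which implies the ratio $1/(20e)$ of their Theorem 5.1. The algorithm is theirs with different constants. One quadratic inequality replaces their tail estimates, integrals and case analysis.

The contribution is the simplicity of the proofs. As Table 1 shows, better ratios are known by other algorithms.

**Table 1:** Competitive ratios for monotone submodular objectives.

| Problem | Proved in [4] | Proved here | Best ratio we know of |
|---|---|---|---|
| SPMS | 0.153 | 0.257 ($t=1/2$), 0.269 ($t=1/e$) | $1/e$ [1] |
| SCS | 0.170 | 0.170 | $1/e$, and $1-1/e-o(1)$ for large $k$ [1] |
| SKS (unbounded running time) | 0.0184 | 0.0217 | 0.106 [11] |

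### 1.2 Related Work

Submodular secretary problems were introduced by Bateni et al. [2] and Gupta et al. [7]. Several works after [4] cover SPMS as a special case. Ma et al. [13] treat laminar and transversal matroids, Feldman and Zenklusen [5] give a reduction to linear objectives, and Joyce [8] refines that reduction to obtain about $0.115$ on every matroid. Kesselheim and Tönnis [10] treat matchings by solving an offline problem at each arrival and measuring gains against later selections. Klimm and Knaack [11] develop this method further. For matchings they obtain $1/6.86$ in polynomial time and $1/4.34$ without a time limit, and they also treat knapsacks.

Recently, Abdi et al. [1] obtained the optimal ratio $1/e$ on every matroid. They simulate an auxiliary process driven by Poisson clocks, and analyze it by a deletion coupling and a payment scheme over value thresholds. Our proof for SPMS needs no offline subroutine, auxiliary process or payment scheme.

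Several of our ingredients are borrowed. From [4] we take continuous arrival times, the run in which one part is deleted, and the event that the currently best member of that part arrives at a given time. The independence of records is classical [14]. Revealing the order backwards, in order to cope with a changing benchmark, is the technique of Kesselheim et al. [9]. The final summation is the greedy argument of Fisher et al. [6], which [4] also uses for SCS. The step that we add is the comparison, in Lemma 3.3, of the gain from a part with the final marginal values in that part.

**Organization.** Section 2 fixes notation. Section 3 proves the main theorem. Sections 4 and 5 deal with SCS and SKS.

## 2 Preliminaries

The secretaries form a finite set $\mathcal S$ and arrive at independent uniform times in $[0,1)$. If only a random order and $n=|\mathcal S|$ are given, the algorithm draws $n$ such times and assigns them in increasing order. Simultaneous arrivals have probability zero and are ignored.

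The objective $f:2^{\mathcal S}\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\varnothing)=0$. It may be queried on sets of secretaries that have arrived. The marginal value $f_s(A)=f(A\cup\{s\})-f(A)$ is nonnegative and does not increase as $A$ grows. Hence, for all sets $P$ and $R$,

$$f(P)\le f(P\cup R)\le f(R)+\sum_{o\in P}f_o(R).\tag{1}$$

We write $s\succ_A s'$ if $f_s(A)>f_{s'}(A)$, with ties broken by a fixed order on $\mathcal S$. Thus $\succ_A$ is a total order. We denote by $OPT$ a fixed optimal feasible set.

## 3 $1/(e+1)\approx 0.269$-Competitive Algorithm for SPMS

In SPMS the set $\mathcal S$ is partitioned into parts $G_1,\dots,G_k$, and a set is feasible if it has at most one member in each part. The part of a secretary is revealed when she arrives. The following algorithm is that of [4], where $t=1/2$.

> **SPMS Algorithm$(f,t)$:**
> 1. Start with $R=\varnothing$, and hire nobody before time $t$.
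> 2. From time $t$ on, add an arriving secretary $s\in G_i$ to $R$ if $R\cap G_i=\varnothing$ and $s\succ_R s'$ for every $s'\in G_i$ that arrived earlier.
> 3. Output $R$.

**Theorem 3.1.** *Let $t\in[1/e,1)$ and $p=t\ln(1/t)$. The SPMS Algorithm is $p/(1+p)$-competitive. This ratio equals $\ln2/(2+\ln 2)>(1-\ln 2)/2$ for $t=1/2$, and $1/(e+1)$ for $t=1/e$.*

In the analysis, $R$ denotes the output. We let $\gamma_i$ be the increase in the value of the team when a member of $G_i$ is hired, and set $\gamma_i=0$ if there is no such hire. Then $f(R)=\sum_i\gamma_i$.

### 3.1 Analysis of a Single Part

Suppose that a set $H$ of secretaries is ranked at each time $y$ by a total order $\succ_y$. The orders are fixed in advance and change finitely many times. A member of $H$ arriving at time $y$ is a *record* if she beats all earlier members of $H$ in $\succ_y$.

**Lemma 3.2.** *For $t\le x\le 1$, the probability that no record arrives during $[t,x)$ is at least $t/x$.*

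*Proof.* Condition on the set of members of $H$ that arrive before $x$. Let $m$ be its size, and assume $m\ge1$, since otherwise there is no record. Condition also on their sorted arrival times $y_1<\dots<y_m$, and let $r$ of these precede $t$.

Reveal who arrives at $y_m$, then who arrives at $y_{m-1}$, and so on. When we reach $y_j$, there are $j$ members left, and each is equally likely to be the one arriving at $y_j$. Exactly one of them would be a record, namely the best in $\succ_{y_j}$. So the probability of no record in $[t,x)$ is

$$\prod_{j=r+1}^{m}\Bigl(1-\frac1j\Bigr)=\frac rm .$$

The $m$ unsorted times are uniform in $[0,x)$, so the expectation of $r/m$ is $t/x$. ∎

**Lemma 3.3.** *For every $i$ and every $o\in G_i$, we have $\mathbb E[\gamma_i]\ge p\cdot\mathbb E[f_o(R)]$.*

*Proof.* We prove this with the arrival times outside $G_i$ fixed. Let $Q_x$ be the team that the algorithm would hold just before time $x$ if $G_i$ were deleted from the input, and let $g(x)=f_o(Q_x)$. The sets $Q_x$ are not random, and $g$ is nonincreasing.

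The real run holds exactly the teams $Q_x$ until it hires from $G_i$. Hence the member of $G_i$ that it hires is the first record of $G_i$ from time $t$ on, for the orders $\succ_{Q_y}$. Let $\tau$ be the time of this hire, with $\tau=1$ if there is none. Since $Q_\tau\subseteq R$,

$$f_o(R)\le g(\tau).\tag{2}$$

For $x\ge t$, let $b_x$ be the best member of $G_i$ in $\succ_{Q_x}$. Suppose that $b_x$ arrives at time $x$. By Lemma 3.2 for $H=G_i\setminus\{b_x\}$, with probability at least $t/x$ no record arrives during $[t,x)$. In that case $b_x$ is hired and $\gamma_i=f_{b_x}(Q_x)\ge g(x)$. Keeping only the term $s=b_x$ in the sum below, we get

$$\mathbb E[\gamma_i]=\int_t^1\sum_{s\in G_i}\mathbb E\bigl[\gamma_i\cdot\mathbf 1_{s\in R}\mid s\text{ arrives at }x\bigr]\,dx\ \ge\ \int_t^1\frac tx\,g(x)\,dx=p\cdot\mathbb E[g(X)],\tag{3}$$

where $X$ is a random time with density $t/(px)$ on $[t,1]$.

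By Lemma 3.2 for $H=G_i$, and because $t\ge1/e$ implies $t\ge p$, every $x\in[t,1]$ satisfies

$$\Pr[\tau<x]\ \le\ 1-\frac tx\ \le\ \ln\frac xt\ \le\ \frac tp\ln\frac xt\ =\ \Pr[X<x].$$

So $X$ is stochastically earlier than $\tau$. As $g$ is nonincreasing, $\mathbb E[g(X)]\ge\mathbb E[g(\tau)]$. The lemma now follows from (2) and (3). ∎

### 3.2 Analysis of the Entire Output

*Proof of Theorem 3.1.* The output is feasible by construction. Let $P$ be any set with at most one member in each part. By Lemma 3.3 and (1),

$$\mathbb E[f(R)]=\sum_i\mathbb E[\gamma_i]\ \ge\ p\sum_{o\in P}\mathbb E[f_o(R)]\ \ge\ p\bigl(f(P)-\mathbb E[f(R)]\bigr).\tag{4}$$

Take $P=OPT$ and rearrange. ∎

## 4 The Submodular Cardinality Secretary Problem

In SCS a set is feasible if it has at most $k$ members. This section and the next use two standard facts.

The first concerns the *classical rule* on a time interval, which skips the first $1/e$ fraction of the interval and then hires the first record. If secretaries with fixed nonnegative values arrive independently and uniformly in the interval, this rule collects in expectation at least $1/e$ of the largest value. Indeed, this is (3) for a single part and an additive objective, with $t=1/e$ and with $o$ the most valuable secretary.

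For the second, order $OPT$ arbitrarily, and let $w_o$ be the marginal value of $o\in OPT$ with respect to her predecessors in this order. Write $w(A)=\sum_{o\in A}w_o$. Adding the members of a set $A\subseteq OPT$ in this order and using submodularity gives

$$w(A)\le f(A),\qquad w(OPT)=f(OPT).\tag{5}$$

The following algorithm is that of [4].

> **SCS Algorithm$(f,k)$:**
> 1. Start with $R=\varnothing$, and split $[0,1)$ into $k$ intervals of equal length.
> 2. In each interval, apply the classical rule with the order $\succ_R$ to the secretaries arriving in that interval. Add the chosen secretary, if any, to $R$.
> 3. Output $R$.

**Theorem 4.1.** *The SCS Algorithm is $(e-1)/(e^2+e)$-competitive.*

*Proof.* Let $G_i$ be the set of secretaries arriving in the $i$-th interval, and define $\gamma_i$ as before. Condition on $G_1,\dots,G_k$. The team $Q$ held at the start of interval $i$ is independent of the arrival times within that interval. Given $Q$, the classical rule therefore gains at least $f_o(Q)/e$ in expectation, for every $o\in G_i$. Since $f_o(Q)\ge f_o(R)$, inequality (4) holds with $p=1/e$. Thus

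$$\mathbb E[f(R)\mid G_1,\dots,G_k]\ \ge\ \frac1{e+1}\,\max\bigl\{f(P):|P\cap G_i|\le1\text{ for all }i\bigr\}.$$

One candidate for the maximum is the set $P^*$ consisting of the earliest member of $OPT$ in each interval that contains one. Let $o\in OPT$. Conditioning on the fraction $u$ of her interval that precedes her arrival, we get

$$\Pr[o\in P^*]=\int_0^1\Bigl(1-\frac uk\Bigr)^{|OPT|-1}du\ \ge\ \int_0^1\Bigl(1-\frac uk\Bigr)^{k-1}du=1-\Bigl(1-\frac1k\Bigr)^k\ge1-\frac1e .$$

By (5), $\mathbb E[f(P^*)]\ge(1-1/e)f(OPT)$, and the theorem follows. ∎

## 5 The Submodular Knapsack Secretary Problem

In SKS each secretary reveals a cost $c(s)\ge0$ on arrival, and a set is feasible if its total cost is at most a given budget $B>0$. Secretaries costing more than $B$ are discarded. As in [2, 4], we mix the classical rule with a threshold on marginal value per unit of cost.

> **SKS Algorithm$(f,B)$:**
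> 1. With probability $37/46$, apply the classical rule on $[0,1)$ to the values $f(\{s\})$.
> 2. Otherwise, do the following.
>    - (a) Hire nobody before time $1/2$. Let $V$ be the largest value of a feasible set of secretaries that arrived by then. Set $R=\varnothing$.
>    - (b) Say that a later secretary $s$ *passes* if $f_s(R)\ge c(s)V/(3B)$ when she arrives. Add her to $R$ if she passes and fits in the remaining budget.
>    - (c) Output $R$.

As in [4], computing $V$ may take exponentially many queries.

**Theorem 5.1.** *The SKS Algorithm is $1/46$-competitive, and hence $1/(20e)$-competitive.*

We may assume that $f(OPT)>0$, and we scale $f$ so that $f(OPT)=1$. Let $M=\max_s f(\{s\})$.

**Lemma 5.2.** *The set $R$ produced by Step 2 satisfies $\mathbb E[f(R)]\ge\frac19-\frac32M$.*

*Proof.* Let $L$ be the set of members of $OPT$ that arrive before time $1/2$, and let $W=w(L)$. By (5), $W\le V\le1$ and $f(OPT\setminus L)\ge1-W$.

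Suppose that some secretary $s$ passes but does not fit. She and the secretaries hired before her all passed, and their total cost exceeds $B$. Together they are therefore worth at least $V/3$. Removing $s$ loses at most $M$, so $f(R)\ge W/3-M$.

Otherwise, each $o\in OPT\setminus L$ was hired or did not pass. In both cases $f_o(R)\le c(o)/(3B)$. Then (1) gives $1-W\le f(R)+1/3$.

Put $D=W-1/2$. The two cases together give

$$f(R)+M\ \ge\ \min\Bigl\{\frac16+\frac D3,\ \frac16-D\Bigr\}\ \ge\ \frac19-\frac D3-2D^2 .$$

The last step holds because the two terms of the minimum exceed the right-hand side by $2(D+\frac16)^2$ and $2(D-\frac16)^2$, respectively. Each member of $OPT$ lies in $L$ independently with probability $1/2$, and $0\le w_o\le M$. Hence $\mathbb E[D]=0$ and $\mathbb E[D^2]=\frac14\sum_o w_o^2\le M/4$. Taking expectations proves the lemma. ∎

*Proof of Theorem 5.1.* Step 1 collects at least $M/e$ in expectation. By Lemma 5.2 and the inequality $37/e>27/2$, the expected value of the output is at least

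$$\frac{37}{46}\cdot\frac Me+\frac9{46}\Bigl(\frac19-\frac32M\Bigr)\ \ge\ \frac1{46}.\qquad∎$$

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[2] M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam. Submodular secretary problem and extensions. *ACM Transactions on Algorithms*, 9(4), 2013.

[3] E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Sov. Math. Dokl.*, 4:627–629, 1963.

[4] M. Feldman, J. Naor, and R. Schwartz. Improved competitive ratios for submodular secretary problems. In *APPROX*, pages 218–229, 2011. Theorem numbers refer to the version with appendices.

[5] M. Feldman and R. Zenklusen. The submodular secretary problem goes linear. *SIAM Journal on Computing*, 47(2):330–366, 2018.

[6] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87, 1978.

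[7] A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. In *WINE*, pages 246–257, 2010.

[8] D. Joyce. A refined analysis for matroid secretary with submodular objectives. arXiv:2610.11516, 2026.

[9] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In *ESA*, 2013.

[10] T. Kesselheim and A. Tönnis. Submodular secretary problems: Cardinality, matching, and linear constraints. In *APPROX*, 2017.

[11] M. Klimm and M. Knaack. Submodular welfare maximization with budget constraints in the random-order model. arXiv:2606.22520, 2026.

[12] D. V. Lindley. Dynamic programming and decision theory. *Applied Statistics*, 10:39–51, 1961.

[13] T. Ma, B. Tang, and Y. Wang. The simulated greedy algorithm for several submodular matroid secretary problems. arXiv:1107.2188, 2011.

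[14] A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont-Ferrand*, 8:7–13, 1962.
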